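\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Nonnegative Low-rank $K$-means Clustering\\ Converges at a Universal Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonnegative low-rank (NLR) algorithm of Zhuang, Chen, Yang and Zhang solves a factored $K$-means semidefinite program by running projected gradient descent inside an augmented Lagrangian method. For Gaussian mixtures above the exact recovery threshold, its primal iteration is known to contract by a factor $1-O(K^{-6})$, in moderate dimension and in a neighborhood that shrinks rapidly with $K$. We show that the same iteration, with a different step size and penalty, contracts by the factor $1/3$. This holds at the same sharp threshold, in every dimension, for every factorization rank $r\ge K$, and for up to $n^c$ clusters of equal size. In the setting of the earlier theorem, the initial point may misassign a constant fraction of every cluster. We also prove that the whole primal-dual method converges at rate $0.9$ per round for every $r\ge K$, even with a single primal step per round after the first. In low dimension it does so from a random start.
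\end{abstract}

\section{Introduction}\label{sec:intro}

Given points $X_1,\dots,X_n\in\R^p$, $K$-means clustering looks for $K$ centroids that minimize the total squared distance from each point to its nearest centroid. The problem is NP-hard in general. Under a Gaussian mixture model, however, the semidefinite programming (SDP) relaxation of \citet{PW} recovers the true clusters at the smallest separation at which any method can do so \citep{CY}.

This SDP has $n^2$ variables. \citet{ZCYZ} made it practical by writing its variable as $UU^T$, with $U$ a nonnegative $n\times r$ matrix. Their NLR algorithm alternates projected gradient steps on $U$ with updates of a multiplier $y$. Their main theorem says that, for $y$ near an optimal multiplier, the gradient steps converge locally with contraction factor $1-O(K^{-6})$.

That guarantee weakens quickly as $K$ grows. For ten clusters it asks for on the order of $10^6$ steps per digit of accuracy, and for an almost perfect initial clustering. The authors themselves observe numerically that the power $K^6$ is loose. They also leave open the convergence of the outer loop when $r>K$, which is the case they use in practice.

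\paragraph{Our contributions.} We keep the updates of the NLR algorithm and change only its tuning and its starting point.
\begin{itemize}
\item Theorem~\ref{thm:primal} replaces the factor $1-O(K^{-6})$ by $1/3$. It enlarges the primal neighborhood, makes the dual neighborhood explicit, and drops the restrictions on the dimension, on the largest separation and on the column norms of the solution.
\item Theorem~\ref{thm:pd} gives the rate $0.9$ for the whole primal-dual method, for all $r\ge K$ and without exact primal solves.
\item Theorem~\ref{thm:random} removes the need for a warm start when the dimension is at most a small multiple of the squared signal-to-noise ratio.
\end{itemize}
Table~\ref{tab:compare} compares the guarantees.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & \citet{ZCYZ} & This paper\\
\midrule
Primal contraction factor & $1-O(K^{-6})$ & $1/3$\\
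Initial Frobenius radius$^\dagger$ & $O(r^{-1/2}K^{-5.5})$ & order $r^{-1/2}$\\
Initially misassigned fraction$^\dagger$ ($r=K$) & $O(K^{-13})$ & constant\\
Dual radius$^\dagger$ & unspecified & order $\Theta_{\min}^2$\\
Dimension $p$ & $O(\sqrt n\log n)$ & arbitrary\\
Number of clusters $K$ & $O(\log n)$ & up to $n^{c}$\\
Ratios of separations and of column norms & bounded & arbitrary\\
Outer loop & $r=K$, exact solves & all $r\ge K$, inexact solves\\
\bottomrule
\end{tabular}
\caption{Comparison with Theorem 1 and Propositions 1--2 of \citet{ZCYZ}. Rows marked $\dagger$ are evaluated under the hypotheses of their theorem. $\Theta_{\min}$ is the smallest distance between centers.}
\label{tab:compare}
\end{table}

\paragraph{Organization.} Section~\ref{sec:background} recalls the model and earlier results. Section~\ref{sec:proposal} describes the tuning, and Section~\ref{sec:theory} states the theorems. Complete proofs are in the Supplementary Material.

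\section{Background on Low-rank $K$-means and Related Methods}\label{sec:background}

Let $G_1,\dots,G_K$ be an unknown partition of $[n]$ into $K\ge2$ clusters of size $m=n/K$. The observations are independent, with $X_i\sim N(\mu_k,\sigma^2\Id_p)$ for $i\in G_k$. Put $\Theta_{kl}=\|\mu_k-\mu_l\|$, and let $\Theta_{\min}$ and $\Theta_{\max}$ be its extreme values over $k\ne l$. The partition is encoded by
\[
Z^*=\sum_{k=1}^Kq_kq_k^T,\qquad q_k=\one_{G_k}/\sqrt m .
\]
With $X=(X_1,\dots,X_n)$ and $A=-X^TX$, the Peng--Wei SDP minimizes $\langle A,Z\rangle$ subject to $Z\succeq0$, $Z\ge0$, $\tr Z=K$ and $Z\one=\one$. \citet{CY} identified
\begin{equation}\label{eq:threshold}
\overline\Theta^2=4\sigma^2\Big(1+\sqrt{1+\frac{p}{m\log n}}\Big)\log n
\end{equation}
as the sharp threshold on $\Theta_{\min}^2$ for exact recovery. They showed that the SDP returns $Z^*$ above it when $K\le c\log n/\log\log n$. \citet{JCY} extended this to $K\le c\log n$.

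The NLR algorithm uses the factorization of \citet{BM} with a nonnegative factor. It works on $\Omega=\{U\in\R^{n\times r}:U\ge0,\ \|U\|_F^2=K\}$ with the augmented Lagrangian
\[
\cL_\beta(U,y)=\langle L\cdot\Id+A,UU^T\rangle+\langle y,UU^T\one-\one\rangle+\tfrac\beta2\|UU^T\one-\one\|^2 .
\]
Its primal step is
\begin{equation}\label{eq:pgd}
\cT_y(U)=\Pi_\Omega\big(U-\alpha\nabla_U\cL_\beta(U,y)\big),\qquad \Pi_\Omega(V)=\sqrt K\,V_+/\|V_+\|_F .
\end{equation}

Theorem 1 of \citet{ZCYZ} assumes separation above \eqref{eq:threshold}, $p=O(\sqrt n\log n)$ and $\Theta_{\max}=O(\Theta_{\min})$. The multiplier $y$ must lie in an unspecified neighborhood of an optimal one. The initial point must satisfy an entrywise bound and lie within Frobenius distance
\[
O\big(r^{-1/2}K^{-5.5}\min\{1,K^{-2.5}\Theta_{\min}^2/\log n\}\big)
\]
of a solution whose columns have comparable norms. The iterates then become block diagonal after $O(K^3)$ steps and contract by $1-O(K^{-6})$ afterwards. The proof uses the SDP certificate of \citet{CY} and inherits its restriction on $K$. A version in their appendix allows unequal sizes and larger $p$, with a rate and a radius that depend on these quantities.

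Later work on the method has pursued other goals. \citet{XHCZ} give a second-order Riemannian algorithm, whose global optimality is conditional on an assumption of benign nonconvexity. \citet{XKKC} give a GPU implementation and prove that short steps decrease $\cL_\beta$ for fixed $y$. \citet{DLY} prove local linear convergence for overparameterized augmented Lagrangian subproblems of general SDPs, where the factor has no sign constraint. We know of no earlier improvement of the rate or the neighborhood above.

\section{Our Proposal: NLR with a Long, Debiased Step}\label{sec:proposal}

Fix $\tau\in(0,1]$ and a lower bound $\Theta$ on the separation. We take any $L>p\sigma^2$ and set
\begin{equation}\label{eq:tuning}
\alpha=\frac1{2(L-p\sigma^2)},\qquad \beta=\frac{\tau\,\Theta^2}{100}.
\end{equation}
The gradient is $\nabla_U\cL_\beta=(2A+2L\cdot\Id+\bar y\one^T+\one\bar y^T)U$, where $\bar y=y+\beta(UU^T\one-\one)$. Since $\Pi_\Omega$ ignores positive scalings, $L$ drops out and \eqref{eq:pgd} becomes
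\begin{equation}\label{eq:power}
\cT_y(U)=\Pi_\Omega\Big(\big[2(X^TX-p\sigma^2\Id)-\bar y\one^T-\one\bar y^T\big]U\Big).
\end{equation}
One step costs $O(npr)$ operations.

\medskip
\noindent\textbf{Algorithm 1} (NLR with tuning \eqref{eq:tuning}). Start from $(U,y)=(U^0,y^0)$. In round $N=1,2,\dots$:
\begin{enumerate}
\item (Primal steps) Repeat $U\gets\cT_y(U)$ a total of $T_N\ge1$ times.
\item (Dual step) Set $y\gets y+\beta(UU^T\one-\one)$, and record $(U_N,y_N)=(U,y)$.
\end{enumerate}
The counts $T_N$ may be fixed in advance or produced by any stopping rule.

\medskip
The step is matched to the curvature of $\cL_\beta$ along block diagonal matrices, which is of order $m\Theta^2$. The curvature in other directions can be of order $n\Theta_{\max}^2$, so the usual analysis by smoothness does not apply. We show that the overshoot in those directions is removed by taking the positive part.

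In the form \eqref{eq:power} the iteration is a generalized power method in the spirit of \citet{JNRS}. Correcting the diagonal of the Gram matrix is a known device in high-dimensional clustering \citep{Royer,Ndaoud}.

\section{Theoretical Analysis}\label{sec:theory}

\noindent\textbf{Assumption A (Exact recovery regime).} The separation satisfies $\Theta_{\min}\ge\Theta\ge(1+\tau)\overline\Theta$, and $\alpha,\beta$ are given by \eqref{eq:tuning}.

\medskip
One may take $\Theta=(1+\tau)\overline\Theta$, so the tuning needs no knowledge of the centers. Let $\bar X_k$ be the sample mean of $G_k$. As in \citet{ZCYZ}, the reference multiplier is the one constructed by \citet{CY}:
\begin{equation}\label{eq:ystar}
y_i^*=\|X_i\|^2-\|X_i-\bar X_k\|^2-\lambda/m\quad(i\in G_k),\qquad \lambda=p\sigma^2+2m\beta .
\end{equation}

To describe the primal neighborhood, split the column indices $[r]$ into nonempty groups $J_1,\dots,J_K$. For a column $u_j$ of $U$ with $j\in J_k$, let $v_j$ be its part outside $G_k$, and put
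\[
a_j=q_k^Tu_j,\qquad x_j=u_j-a_jq_k,\qquad \ell_j=\sum_{l\ne k}\omega_{kl}\,q_l^Tu_j,\qquad \omega_{kl}=\Theta_{kl}^2/\Theta^2\ge1 .
\]
Thus $\ell_j$ is the misplaced mass of the column, weighted by squared distance as in the analysis of Lloyd's algorithm by \citet{GZ}. Let $h=(UU^T\one-\one)/\sqrt m$. We write $\cB(\rho)$ for the set of $U\in\Omega$ such that, for all $j$ and $k$,
\begin{equation}\label{eq:basin}
a_j>0,\qquad \|x_j\|+\ell_j+|h^Tv_j|\le\rho\,a_j,\qquad \Big|\sum_{j\in J_k}a_j^2-1\Big|\le\rho,\qquad \|h_{G_k}\|\le\rho .
\end{equation}
We write $\cG$ for the set of block diagonal $U\in\Omega$, meaning that every $v_j$ is zero. Finally, let
\[
\chi=1+\frac{\sigma^2\sqrt{p\log n}}{\Theta^2},\qquad I=\lceil2\log_2\chi\rceil+1 .
\]
Assumption A gives $\chi\le1+\sqrt m/4$. Hence $I=O(\log n)$ always, and $I=O(1)$ if $p=O(\log n)$.

\begin{thm}[\bf Universal rate for projected gradient descent]\label{thm:primal}
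For every $\tau\in(0,1]$ there are $c_0,c_1\in(0,1/6]$ and $n_0$ with the following property. Suppose that Assumption A holds, $n\ge n_0$ and $K\le n^{c_1}$. Put
\[
\rho=\frac{c_0}{1+K\chi/\sqrt m}.
\]
With probability at least $1-n^{-c_1}$, the following holds simultaneously for all $r\ge K$, all groups $J_1,\dots,J_K$, and all $y$ with
\begin{equation}\label{eq:dual}
\|y-y^*\|_\infty\le\rho\beta,\qquad \delta:=\max_k\frac{\|(y-y^*)_{G_k}\|}{\beta\sqrt m}\le\frac\rho\chi .
\end{equation}
There are vectors $\tilde u_k\ge0$, supported on $G_k$ and satisfying $\|\tilde u_k-q_k\|\le4\delta$, such that
\[
\cU(y)=\Big\{\sum_k\tilde u_k\bc_k^T:\ \bc_k\in\R^r\text{ is a nonnegative unit vector supported on }J_k\Big\}
\]
consists of fixed points of $\cT_y$. For every $U^0\in\cB(\rho)$, the iterates $U^{t+1}=\cT_y(U^t)$ satisfy, in Frobenius distance:
\begin{enumerate}
\item[(a)] $\dist(U^t,\cU(y))\le\sqrt K\,2^{-t/2}$ for all $t\ge0$;
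\item[(b)] $U^t\in\cG$ and $\dist(U^{t+1},\cU(y))\le\frac13\dist(U^t,\cU(y))$ for all $t\ge I$.
\end{enumerate}
\end{thm}

The set $\cU(y)$ consists of those right orthogonal transforms of one stationary point that lie in $\cG$. So (b) concerns the same distance as the earlier theorem. The next result treats the outer loop.

\begin{thm}[\bf Primal-dual convergence for every rank]\label{thm:pd}
There is $C_0=C_0(\tau)$ such that the following holds on the event of Theorem~\ref{thm:primal}. Let $r\ge K$, let $U^0\in\cB(\rho)$, and let $y^0$ satisfy \eqref{eq:dual}. Run Algorithm 1 with $T_1\ge I+C_0$ and arbitrary $T_2,T_3,\ldots\ge1$. Then there is a scalar $b$ with $|b|\le\beta$ such that, for all $N\ge1$,
\[
|U_NU_N^T-Z^*|\le0.9^N\,Z^*\quad\text{entrywise},\qquad \|y_N-y^*-b\one\|_\infty\le0.9^N\beta .
\]
\end{thm}

The limit $y^*+b\one$ is the multiplier \eqref{eq:ystar} with $\lambda-mb$ in place of $\lambda$. In low dimension, both initial conditions can be met by sampling.

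\begin{thm}[\bf Convergence from a random start]\label{thm:random}
There are $c_2,C_2>0$, depending only on $\tau$, such that the following holds for large $n$. In the setting of Theorem~\ref{thm:primal}, suppose that $p\sigma^2\le c_2\Theta^2$ and $C_2K\log n\le r\le n^{c_2}$. Draw $i_1,\dots,i_r$ uniformly from $[n]$, independently of each other and of the data. Let column $j$ of $U^0$ be $\sqrt{K/r}$ times the $i_j$-th coordinate vector, and let
\[
y_i^0=\|X_i\|^2-\min_j\|X_i-X_{i_j}\|^2-\lambda/m .
\]
If $T_1\ge C_0+4$, then the conclusion of Theorem~\ref{thm:pd} holds with probability at least $1-n^{-c_2}$.
\end{thm}

\noindent\textbf{Proof sketches.} We follow the two-phase plan of \citet{ZCYZ}: the iterates first become block diagonal and then contract. The estimates within each phase are different. Up to scale, the matrix in \eqref{eq:power} is the sum of $Z^*$, a noise term, a term that pushes entries outside the diagonal blocks below zero, and a penalty term. Three observations remove the dependence on $K$.

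First, the noise term maps every vector to the sum of a uniformly small vector and a vector of small Euclidean norm. The margin between clusters absorbs the former. Thus we never need the operator norm of the full noise matrix, or a positive semidefinite certificate.

Second, $UU^T\one-\one\ge-\one$ for every $U\ge0$. So the penalty cannot overcome the margin, however badly an individual row is initialized.

Third, on block diagonal matrices the linearized step has only the eigenvalues $0$ and $-1/4$ transverse to the solution set. Coupling this with the dual step gives a $2\times2$ recursion that contracts for every number of primal steps.

\medskip
\noindent\textbf{Implications of the theorems.}
\emph{Complexity.} With $T_1=I+C_0$ and $T_N=1$ afterwards, Algorithm 1 computes $Z^*$ to entrywise relative accuracy $\varepsilon$ in $O(1+\log(\chi/\varepsilon))$ gradient steps in total. The support of $U_1U_1^T$ already gives the true partition.

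\emph{The radius.} We always have $\rho\ge c_0/(1+K)$. Since $\chi\le1+\sqrt{p/\log n}$, the radius $\rho$ is of constant order whenever $K^3(1+p/\log n)=O(n)$. This includes $p=O(\sqrt n\log n)$. Condition \eqref{eq:dual} holds in particular if $\|y-y^*\|\le\rho\beta$.

\emph{Comparison of neighborhoods.} Take $\Theta=\Theta_{\min}$ and assume $\Theta_{\max}=O(\Theta_{\min})$. Consider a solution whose columns have comparable norms, hence norms of order $\sqrt{K/r}$. If $U\in\Omega$ is at Frobenius distance $\Delta\le1$ from it, then
\[
\|x_j\|\le\Delta,\qquad \ell_j=O(\sqrt K\Delta),\qquad \|h\|\le3\sqrt K\Delta,\qquad \Big|\sum_{j\in J_k}a_j^2-1\Big|\le3\Delta .
\]
So $\cB(\rho)$ contains a Frobenius ball of radius $c\rho/\sqrt r$ in $\Omega$, with no entrywise condition. For $r=K$, a constant radius is the best possible order. Indeed, replacing one column of a solution by zero and renormalizing moves it by at most $\sqrt2$, and $\cT_y$ keeps a zero column at zero.

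The set $\cB(\rho)$ also contains the normalized indicator matrix of every partition with $|\hat G_k\triangle G_k|\le c\rho^2m$ for all $k$. For such a matrix $h=0$, while $\|x_k\|^2=1-a_k^2$ and $\ell_k$ are both $O(c\rho^2)$. The earlier radius allows only $O(K^{-12}m)$ misassigned points in total.

\emph{Length of the first phase.} For fixed $K$ and $p$ a power of $n$, our $I$ can be of order $\log n$, which exceeds the $O(K^3)$ stated by \citet{ZCYZ}. Our bound is uniform over starting points, which may depend on the data. By part (a), the error already decays geometrically during these steps.

\section*{Supplementary Material}
Appendices~\ref{app:primal}, \ref{app:pd} and \ref{app:random} prove the three theorems. Appendix~\ref{app:disc} discusses their limits.

\appendix

\section{Proof of Theorem~\ref{thm:primal}}\label{app:primal}

We first isolate two properties of the data. The rest of the argument is deterministic. The lemmas are proved in Appendix~\ref{app:lemmas}.

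\subsection{Notations}

By rescaling we may assume $\sigma=1$. Constants $C$, and those hidden in $O(\cdot)$, depend only on $\tau$. In particular they do not depend on $c_0$ or on the small parameter $\eta$ below. We choose a threshold $\eta_0$, then $c_0$, then $c_1$ sufficiently small, and finally $n_0$ sufficiently large. Inequalities, absolute values, minima and maxima of vectors are entrywise. The vector $z_S$ agrees with $z$ on $S$ and is zero elsewhere. We identify it with an element of $\R^S$ when convenient.

Definition \eqref{eq:threshold} gives
\begin{equation}\label{eq:thr2}
\overline\Theta^4=8(\overline\Theta^2+2p/m)\log n,\qquad \Theta^2\ge8\log n,\qquad \Theta^4\ge16\,(p/m)\log n .
\end{equation}
Put
\[
q=\frac{\one}{\sqrt m}=\sum_kq_k,\qquad \kappa=\frac\chi{\sqrt m}\le1,\qquad \zeta=\frac{y-y^*}{\beta\sqrt m},\qquad g=h+\zeta .
\]
Then $h=UU^Tq-q$ and $\delta=\max_k\|\zeta_{G_k}\|$. We use the norms
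\[
\|z\|_\diamond=\|z\|+q^T|z|,\qquad \|z\|_*=\max\big\{\sqrt m\,\|z\|_\infty,\ \chi\max_k\|z_{G_k}\|\big\}.
\]
Condition \eqref{eq:dual} says that $\|\zeta\|_*\le\rho$.

For $i\in G_k$ let $\xi_i=X_i-\bar X_k$, and let $\cE$ be the $p\times n$ matrix with columns $X_i-\mu_k$. Put $d_{kl}=\bar X_k-\bar X_l$. Define
\[
H=\frac{(\Id-Z^*)(\cE^T\cE-p\,\Id)(\Id-Z^*)}{2m\beta},\qquad\text{so that}\quad H_{ii'}=\frac{\xi_i^T\xi_{i'}-p(\Id-Z^*)_{ii'}}{2m\beta}.
\]
Let $B$ be the symmetric matrix that vanishes on each block $G_k\times G_k$ and has entries
\[
B_{ii'}=\frac{\|d_{kl}\|^2+2d_{kl}^T(\xi_i-\xi_{i'})-2\lambda/m}{4m\beta}\qquad(i\in G_k,\ i'\in G_l,\ k\ne l).
\]
For all $i\in G_k$ and $i'\in G_l$, including the case $k=l$, definition \eqref{eq:ystar} gives
\[
2X_i^TX_{i'}-y_i^*-y_{i'}^*=2\xi_i^T\xi_{i'}+2\lambda/m-\|d_{kl}\|^2-2d_{kl}^T(\xi_i-\xi_{i'}).
\]
Also $\bar y=y^*+\beta\sqrt m\,g$. Dividing the matrix in \eqref{eq:power} by $4m\beta$, we obtain
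\begin{equation}\label{eq:step}
U^+:=\cT_y(U)=\theta\hat U,\qquad \hat U=\Big[\big(Z^*+H-B-\tfrac14(gq^T+qg^T)\big)U\Big]_+,\qquad \theta=\frac{\sqrt K}{\|\hat U\|_F}.
\end{equation}
A hat or a superscript $+$ marks a quantity computed from $\hat U$ or $U^+$.

For $j\in J_k$ write $u_j=a_jq_k+w_j+v_j$. Then $w_j$ is supported on $G_k$ and orthogonal to $q_k$, and $x_j=w_j+v_j$. The column sum $s_j=q^Tu_j$ lies in $[a_j,a_j+\ell_j]$. Set
\[
\nu_k=\sum_{j\in J_k}a_j^2-1,\qquad \nu_k'=\sum_{j\in J_k}s_ja_j-1,\qquad \bar w_k=\sum_{j\in J_k}s_jw_j,\qquad f=\sum_{j=1}^rs_jv_j\ge0 .
\]
Since $UU^Tq=\sum_js_ju_j$,
\begin{equation}\label{eq:h}
h=\sum_k(\nu_k'q_k+\bar w_k)+f .
\end{equation}
Finally put $D_k=\|\min(q_k,f)\|$. It satisfies both $D_k\le\|f_{G_k}\|$ and $D_k^2\le q_k^Tf$.

\subsection{Properties of the data}

The first lemma is a variant of Lemma 4.1 of \citet{CY}. It is the only place where the sharp constant in \eqref{eq:threshold} is used.

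\begin{lem}[\bf Margin between clusters]\label{lem:margin}
With probability at least $1-CKn^{-\tau/2}$, for all $k\ne l$, $i\in G_k$ and $i'\in G_l$,
\[
-C\le mB_{ii'}\le C\omega_{kl},\qquad \sum_{i''\in G_l}B_{ii''}\ge4\omega_{kl},\qquad \|d_{kl}\|^2\le2\Theta_{kl}^2+2p/m .
\]
\end{lem}

\begin{lem}[\bf Splitting the noise]\label{lem:noise}
Let $\epsilon=C\sqrt{\log(eK)/\log n}$ with $C$ large enough. With probability at least $1-2/n$, every $x\in\R^n$ admits a decomposition
\[
Hx=z'+z'',\qquad |z'|\le\epsilon\|x\|_\diamond\,q,\qquad \|z''\|\le\epsilon\kappa\|x\|_\diamond .
\]
\end{lem}

We choose $c_1\le\tau/6$ and $n_0$ so that $\epsilon\le c_0$ and both lemmas hold with probability at least $1-n^{-c_1}$. This is the event of Theorem~\ref{thm:primal}, and we work on it from now on.

Lemma~\ref{lem:noise} gives $\|(Hx)_{G_k}\|\le2\epsilon\|x\|_\diamond$ for every $x$. If $x$ is supported on $G_k$, then $\|x\|_\diamond\le2\|x\|$. So the diagonal block $H_k$ of $H$ on $G_k$ satisfies
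\begin{equation}\label{eq:Hk}
\|H_kx\|\le4\epsilon\|x\|,\qquad \|H_kx\|_*\le4\epsilon\chi\|x\|\le4\epsilon\|x\|_*,\qquad H_kq_k=0 .
\end{equation}

\subsection{Reaching the block diagonal form (Phase 1)}

Call $(U,\zeta)$ \emph{$\eta$-regular} if $\epsilon\le\eta\le\eta_0$, $U\in\cB(\eta)$ and $|\zeta|\le\eta q$. The last condition implies $\delta\le\eta$.

\begin{lem}[\bf One step outside the blocks]\label{lem:out}
If $(U,\zeta)$ is $\eta$-regular, then for every $j$,
\[
\|\hat v_j\|^2+4a_j\hat\ell_j\le4\epsilon^2\kappa^2(\|x_j\|+\ell_j)^2 .
\]
If in addition $\chi(\|x_j\|+\ell_j)\le a_j$, then $\hat v_j=0$.
\end{lem}

\begin{lem}[\bf One step inside the blocks]\label{lem:in}
Let $(U,\zeta)$ be $\eta$-regular and let $j\in J_k$. Put
\[
a_j'=a_j-\tfrac14(s_j\nu_k'+g^Tu_j),\qquad w_j'=(Hx_j-Bv_j)_{G_k}-\tfrac14s_j(\bar w_k+\zeta_{G_k}).
\]
Then $(\hat u_j)_{G_k}=(a_j'q_k+w_j'-\frac14s_jf_{G_k})_+$, and for a constant $C_1=C_1(\tau)$,
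\begin{equation}\label{eq:in}
\max\{\|\hat w_j\|,|\hat a_j-a_j'|\}\le4\epsilon\|x_j\|+C_1\ell_j+a_j\big(0.3\|\bar w_k\|+\delta+2D_k\big).
\end{equation}
Moreover $a_j'/a_j$, $\hat a_j/a_j$ and $\theta$ all equal $1+O(\eta)$.
\end{lem}

With $\Gamma=10\max\{C_1,2\}$, let $E_j=\|x_j\|+\Gamma(\ell_j+a_jD_k)$ for $j\in J_k$. We track four errors:
\[
\bar\phi=\Big(\frac1K\sum_jE_j^2\Big)^{1/2},\quad \phi=\max_j\frac{E_j}{a_j},\quad \psi=\max_k\|f_{G_k}\|+\max_j\frac{|h^Tv_j|}{a_j},\quad \nu=\max_k|\nu_k| .
\]
We have $\bar\phi\le\phi$, because $\sum_ja_j^2\le K$. If $\nu\le1$ and $\|x_j\|+\ell_j\le\eta a_j$ for all $j$, with $\eta\le1$, then $|\nu_k'-\nu_k|+\|\bar w_k\|\le C\eta$. Together with \eqref{eq:h}, this shows that for $U\in\Omega$ with all $a_j>0$ and for $\eta\le1$,
\begin{equation}\label{eq:equiv}
U\in\cB(\eta)\ \Rightarrow\ \phi+\psi+\nu\le C\eta,\qquad\quad \phi+\psi+\nu\le\eta\ \Rightarrow\ U\in\cB(C\eta).
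\end{equation}

\begin{lem}[\bf A triangular recursion]\label{lem:rec}
If $(U,\zeta)$ is $\eta_0$-regular and $K\kappa(\bar\phi+\delta)\le1$, then all $a_j^+$ are positive and
\begin{align*}
\bar\phi^+&\le\tfrac12\bar\phi+2\delta, & \phi^+&\le\tfrac12\phi+2\delta+K\kappa\bar\phi,\\
\psi^+&\le\phi+K\kappa\bar\phi, & \nu^+&\le\tfrac12\nu+C(\phi+\psi+\delta).
\end{align*}
\end{lem}

\begin{prop}[\bf Convergence of Phase 1]\label{prop:phase1}
Let $U^0\in\cB(\rho)$ and $\|\zeta\|_*\le\rho$. Put $\pi_t=2^{-t/2}+1/\chi$. Then, for all $t\ge0$,
\begin{equation}\label{eq:phase1}
\bar\phi(U^t)\le C\rho\,\pi_t,\qquad (\phi+\psi+\nu)(U^t)\le Cc_0\pi_t .
\end{equation}
In particular every $(U^t,\zeta)$ is $Cc_0$-regular. For $t\ge I$ we have $U^t\in\cG$ and $\chi\phi(U^t)\le Cc_0$.
\end{prop}

\begin{proof}
Note that $\pi_0\ge1$ and $\pi_{t+1}\ge0.7\pi_t$. Hence a nonnegative sequence with $e_{t+1}\le e_t/2+M\pi_t$ satisfies $e_t\le\max\{e_0,5M\}\pi_t$.

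By \eqref{eq:equiv}, the four errors are initially at most $C\rho$. Also $\delta\le\rho/\chi\le\rho\pi_t$ and $(1+K\kappa)\rho=c_0$. Suppose that the hypotheses of Lemma~\ref{lem:rec} hold at all times before $t$. Applying the preceding fact to $\bar\phi,\phi,\psi,\nu$, in this order, gives \eqref{eq:phase1} up to time $t$, with constants independent of $t$ and $c_0$. Since $\pi_t\le2$, it follows from \eqref{eq:equiv} that $U^t\in\cB(Cc_0)$, and also $K\kappa(\bar\phi(U^t)+\delta)\le Cc_0$. For small $c_0$ the hypotheses therefore hold at time $t$. This proves \eqref{eq:phase1} by induction.

For $t\ge I-1$ we have $\pi_t\le2/\chi$, so $\chi\phi(U^t)\le Cc_0\le1$. Lemma~\ref{lem:out} then gives $U^{t+1}\in\cG$.
\end{proof}

\subsection{Contraction on block diagonal matrices (Phase 2)}

For a matrix $P$ with rows indexed by $G_k$ and any number of columns, define
\[
F_k(P)=\big(q_kq_k^T+H_k-\tfrac14(g_kq_k^T+q_kg_k^T)\big)P,\qquad g_k=PP^Tq_k-q_k+\zeta_{G_k}.
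\]
For $U\in\cG$ with diagonal blocks $P_1,\dots,P_K$, let $\cF(U)$ be the block diagonal matrix with blocks $F_k(P_k)_+$, rescaled to have norm $\sqrt K$. By \eqref{eq:step}, $U^+=\cF(U)$ whenever both $U$ and $U^+$ lie in $\cG$.

\begin{lem}[\bf Contraction of one block]\label{lem:block}
Let $\bc$ be a unit vector, $u\in\R^{G_k}$ and $P=u\bc^T+\Delta$. Suppose that $\Delta^Tu$ is a multiple of $\bc$, and that $\|u-q_k\|$, $\|\Delta\|_F$, $\delta$ and $\epsilon$ are at most $\eta\le1$. Then
\[
\|F_k(P)-F_k(u\bc^T)\|_F\le(\tfrac14+C\eta)\|\Delta\|_F .
\]
\end{lem}

We combine this lemma with two elementary facts. The positive part is nonexpansive, and nonzero matrices $V,W$ satisfy
\begin{equation}\label{eq:normalize}
\Big\|\frac V{\|V\|_F}-\frac W{\|W\|_F}\Big\|_F\le\frac{\|V-W\|_F}{\min\{\|V\|_F,\|W\|_F\}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:primal}]
\emph{Fixed points.} First take one column per cluster, and consider the nonempty compact set
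\[
\mathcal S=\{U\in\cG:\ \|u_k-q_k\|\le4\delta\text{ for all }k\}.
\]
Directly from the definition, $\|F_k(q_k)-q_k\|\le\delta/2$. For $U\in\mathcal S$, Lemma~\ref{lem:block} with $\bc=1$ then gives $\|F_k(u_k)_+-q_k\|\le1.6\delta$. The block diagonal matrix with these columns has norm in $(1\pm1.6\delta)\sqrt K$. After rescaling, each column is within $3.2\delta/(1-1.6\delta)\le4\delta$ of $q_k$. So $\cF$ maps $\mathcal S$ to itself. By Lemma~\ref{lem:block} and \eqref{eq:normalize} it is a contraction there, and it has a fixed point $\tilde U=(\tilde u_1,\dots,\tilde u_K)$.

The pair $(\tilde U,\zeta)$ is $Cc_0$-regular, and its columns satisfy $\chi\|x_k\|\le4\chi\delta\le4c_0\le a_k$. Lemma~\ref{lem:out} gives $\cT_y(\tilde U)=\cF(\tilde U)=\tilde U$. Now let $r$ be arbitrary and $U\in\cU(y)$. Then $UU^T=\tilde U\tilde U^T$, so $U$ and $\tilde U$ have the same vector $g$. Each column of $U$ is a nonnegative multiple of a column of $\tilde U$. Hence $\cT_y(U)=U$ by \eqref{eq:step}.

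\emph{Distance to the fixed points.} Let $\mathbf a_k=(a_j)_{j\in J_k}$ be computed from $U^t$. By \eqref{eq:phase1}, the submatrix of $U^t$ with columns in $J_k$ satisfies
\begin{equation}\label{eq:close}
\Big\|U^t_{\cdot J_k}-\tilde u_k\frac{\mathbf a_k^T}{\|\mathbf a_k\|}\Big\|_F\le\Big(\sum_{j\in J_k}\|x_j\|^2\Big)^{1/2}+\big|\|\mathbf a_k\|-1\big|+4\delta\le Cc_0\pi_t .
\end{equation}

\emph{Part (b).} Let $t\ge I$. By Proposition~\ref{prop:phase1}, $U^t\in\cG$ and $U^{t+1}=\cF(U^t)$. Let $P_k$ be the blocks of $U^t$. The nearest point $W$ of $\cU(y)$ has blocks $\tilde u_k\bc_k^T$, where $\bc_k=P_k^T\tilde u_k/\|P_k^T\tilde u_k\|\ge0$. For $\Delta_k=P_k-\tilde u_k\bc_k^T$, the vector $\Delta_k^T\tilde u_k$ is a multiple of $\bc_k$, and $\|\Delta_k\|_F\le Cc_0$ by \eqref{eq:close}. So Lemma~\ref{lem:block} applies to every block. Both $\hat U^t$ and $\hat W$ have norm at least $(1-Cc_0)\sqrt K$. Since $W$ is a fixed point, \eqref{eq:normalize} gives
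\[
\|U^{t+1}-W\|_F\le\frac{1/4+Cc_0}{1-Cc_0}\|U^t-W\|_F\le\tfrac13\dist(U^t,\cU(y)).
\]

\emph{Part (a).} For $t\le I$ we have $\pi_t\le3\cdot2^{-t/2}$, so \eqref{eq:close} gives the bound when $c_0$ is small. For $t>I$ it follows from (b).
\end{proof}

\subsection{Proof of lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
The vector $d_{kl}$ has law $N(\mu_k-\mu_l,\frac2m\Id_p)$. By Gaussian and chi-square tail bounds, with probability at least $1-C/n$, all pairs satisfy
\[
\big|\|d_{kl}\|^2-\Theta_{kl}^2-2p/m\big|\le C\Big(\Theta_{kl}\sqrt{\frac{\log n}m}+\frac{\sqrt{p\log n}+\log n}m\Big)\le\frac{C\Theta\Theta_{kl}}{\sqrt m}\le\frac\tau{20}\Theta\Theta_{kl}.
\]
Here we used \eqref{eq:thr2} and $n\ge n_0$. This proves the last claim.

Each $\xi_i$ is a centered Gaussian vector with covariance at most $\Id_p$, independent of all the sample means. So with probability at least $1-2Kn^{-\tau/2}$, for all $k\neq l$ and $i\in G_k$,
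\[
(2d_{kl}^T\xi_i)^2\le8(1+\tau/2)\|d_{kl}\|^2\log n\le8(1+\tau)(\Theta_{kl}^2+2p/m)\log n\le(1+\tau)\Theta_{kl}^2\overline\Theta^2 .
\]
The last step uses \eqref{eq:thr2} and $\Theta_{kl}\ge\overline\Theta$. Since $\overline\Theta\le\Theta/(1+\tau)$ and $(1+\tau)^{-1/2}\le1-\tau/4$, we get $|2d_{kl}^T\xi_i|\le(1-\tau/4)\Theta\Theta_{kl}$.

Recall that $2\lambda/m=2p/m+4\beta$ and $4\beta=\tau\Theta^2/25$. The two estimates give
\[
|4\beta(mB_{ii'}+1)-\Theta_{kl}^2|\le2\Theta\Theta_{kl}.
\]
This proves the first claim, because $\Theta_{kl}^2-2\Theta\Theta_{kl}\ge-\Theta^2$. Finally, the $\xi_{i''}$ sum to zero over $G_l$, so
\[
\sum_{i''\in G_l}B_{ii''}=\frac{\|d_{kl}\|^2-2p/m+2d_{kl}^T\xi_i}{4\beta}-1\ge\frac{\tau\Theta_{kl}^2/5}{4\beta}-1=5\omega_{kl}-1\ge4\omega_{kl}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
We use the following bound \citep[Theorem II.13]{DS}. If $Y$ is a $p\times t$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2/2}$ every unit vector $x$ satisfies $|\|Yx\|-\sqrt p|\le\sqrt t+u$. Apply it to each submatrix $\cE_S$ of $t=|S|$ columns, with $u^2=2t\log(en/t)+4\log n$. By a union bound, with probability at least $1-2/n$,
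\[
\big|\|\cE_Sx\|-\sqrt p\big|\le C\sqrt{|S|\log(en/|S|)}\qquad\text{for all nonempty $S$ and all unit $x$.}
\]

Put $R=\cE^T\cE-p\,\Id$ and $\Lambda=m\log(eK)$. We claim that nonempty sets $S,S'$ of size at most $m$ satisfy
\begin{equation}\label{eq:rip}
\|R_{S,S'}\|_{\rm op}\le C\sqrt{\Lambda\,(p+|S|\log n)} .
\end{equation}
If $p\ge\Lambda$, the principal submatrix of $R$ on $S\cup S'$ has norm at most $C(\sqrt{p\Lambda}+\Lambda)\le C\sqrt{p\Lambda}$. If $p<\Lambda$, use $\|R_{S,S'}\|_{\rm op}\le\|\cE_S\|_{\rm op}\|\cE_{S'}\|_{\rm op}+p$, together with $\|\cE_S\|_{\rm op}\le C\sqrt{p+|S|\log n}$, $\|\cE_{S'}\|_{\rm op}\le C\sqrt\Lambda$ and $p\le\sqrt{p\Lambda}$. This proves \eqref{eq:rip}.

As in \citet{CRT}, sort the coordinates of $x$ by decreasing modulus and cut them into consecutive sets $S_1,\dots,S_K$ of size $m$. Then $\|x_{S_{k+1}}\|\le\|x_{S_k}\|_1/\sqrt m$, so $\sum_k\|x_{S_k}\|\le\|x\|_\diamond$. For $z=Rx$ and $M=C\sqrt\Lambda\|x\|_\diamond$, inequality \eqref{eq:rip} gives
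\begin{equation}\label{eq:rows}
\|z_S\|^2\le M^2(p+|S|\log n)\qquad\text{whenever }|S|\le m .
\end{equation}
Now let $S=\{i:z_i^2>2M^2(p/m+\log n)\}$. Then $|S|<m$, since otherwise a subset of size $m$ would violate \eqref{eq:rows}. Also $M^2|S|\log n\le\|z_S\|^2/2$, so \eqref{eq:rows} yields $\|z_S\|^2\le2M^2p$. By \eqref{eq:thr2} and the definition of $\chi$,
\[
\frac{\|z_{S^c}\|_\infty}{2m\beta}\le C\sqrt{\frac{\log(eK)}{\log n}}\,\frac{\|x\|_\diamond}{\sqrt m},\qquad
\frac{\|z_S\|}{2m\beta}\le C\sqrt{\frac{\log(eK)}{\log n}}\,\kappa\|x\|_\diamond .
\]
Apply this to $(\Id-Z^*)x$ in place of $x$, and multiply both parts by $\Id-Z^*$. This matrix has operator norm at most $1$ on $\ell_2$ and at most $2$ on $\ell_1$ and $\ell_\infty$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:out}]
Fix $j\in J_k$ and drop the index $j$. We have $Hu=Hx$ and $\|x\|_\diamond\le2(\|x\|+\ell)\le2\eta a$. Write $Hx=z'+z''$ as in Lemma~\ref{lem:noise}. Let $i\in G_l$ with $l\ne k$. Then $\sqrt m\,(Z^*u)_i\le\ell$ and $\sqrt m\,|z_i'|\le2\epsilon\eta a$. Since $\|w\|_1\le\sqrt m\|w\|$ and $v\ge0$, Lemma~\ref{lem:margin} gives
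\[
\sqrt m\,(Bu)_i\ge4\omega_{kl}a-C\omega_{kl}\|w\|-C\ell .
\]
Because $U\ge0$, we have $h\ge-q$ and hence $g\ge-2q$. Therefore
\[
-\tfrac14\sqrt m\,\big((gq^T+qg^T)u\big)_i\le s\le a+\ell .
\]
Inserting these bounds into \eqref{eq:step}, we find for small $\eta_0$ that
\[
\hat u_i\le\Big(|z_i''|-\frac{(4\omega_{kl}-1-C\eta\omega_{kl})a}{\sqrt m}\Big)_+\le\Big(|z_i''|-\frac{2\omega_{kl}a}{\sqrt m}\Big)_+ .
\]
Hence $\hat u_i^2+4a\omega_{kl}\hat u_i/\sqrt m\le|z_i''|^2$. Summing over $i\notin G_k$ proves the first claim. If $\chi(\|x\|+\ell)\le a$, then $\|z''\|_\infty\le\|z''\|\le2\epsilon a/\sqrt m$, so all these entries vanish.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:in}]
Drop the index $j$. The formula for $\hat u_{G_k}$ follows from \eqref{eq:step} and \eqref{eq:h}, because the diagonal blocks of $B$ vanish. We have $|\nu_k'|\le C\eta$ and
\[
|g^Tu|\le\|g_{G_k}\|(a+\|w\|)+|h^Tv|+\eta\ell\le C\eta a .
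\]
So $a'=(1+O(\eta))a$, and in particular $0\le a'\le2a$. Since the positive part is nonexpansive,
\begin{align*}
\|\hat u_{G_k}-a'q_k\|&\le\|w'\|+\big\|(a'q_k-\tfrac s4f_{G_k})_+-a'q_k\big\|\\
&=\|w'\|+\|\min(a'q_k,\tfrac s4f)\|\le\|w'\|+2aD_k .
\end{align*}
The square of the left side is $(\hat a-a')^2+\|\hat w\|^2$. To bound $\|w'\|$, use $\|(Hx)_{G_k}\|\le4\epsilon(\|x\|+\ell)$, the bound $\|(Bv)_{G_k}\|\le C\ell$ from Lemma~\ref{lem:margin}, and $s/4\le0.3a$. This proves \eqref{eq:in}.

By \eqref{eq:basin} and \eqref{eq:h}, both $\|\bar w_k\|$ and $D_k$ are $O(\eta)$. So the right side of \eqref{eq:in} is $O(\eta a)$, and $\hat a=(1+O(\eta))a$. Lemma~\ref{lem:out} gives $\|\hat v\|=O(\eta a)$. Summing over the columns, $\|\hat U\|_F^2=(1+O(\eta))K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Write $\eta=\eta_0$, and recall that $\epsilon\le\eta$. Lemma~\ref{lem:in} gives $\theta=1+O(\eta)$ and $a_j^+=(1+O(\eta))a_j>0$. Lemma~\ref{lem:out} gives
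\begin{equation}\label{eq:leak}
\|v_j^+\|\le C\epsilon\kappa E_j,\qquad a_j\ell_j^+\le C\epsilon^2\kappa^2E_j^2 .
\end{equation}
In particular $s_j^+\le2a_j$. Summing over $j$, and using Cauchy--Schwarz for the second bound,
\begin{equation}\label{eq:inflow}
\sum_k(D_k^+)^2\le q^Tf^+\le\sum_js_j^+\ell_j^+\le C\epsilon^2\kappa^2K\bar\phi^2,\qquad \|f^+\|\le\sum_js_j^+\|v_j^+\|\le C\epsilon K\kappa\bar\phi .
\end{equation}

\emph{The errors $\bar\phi$ and $\phi$.} By the choice of $\Gamma$, we have $4\epsilon\|x_j\|+C_1\ell_j+2a_jD_k\le0.1E_j$. By \eqref{eq:leak}, $\|v_j^+\|+\Gamma\ell_j^+\le0.01E_j$. So \eqref{eq:in} gives, for $j\in J_k$,
\begin{equation}\label{eq:E}
E_j^+\le(1+C\eta)\big[0.11E_j+a_j(0.3\|\bar w_k\|+\delta+\Gamma D_k^+)\big].
\end{equation}
From the definition of $\bar w_k$,
\[
\|\bar w_k\|\le(1+C\eta)\min\Big\{\phi,\ \Big(\sum_{j\in J_k}E_j^2\Big)^{1/2}\Big\}.
\]
Taking the Euclidean norm of \eqref{eq:E} over $j$ and using \eqref{eq:inflow}, we get
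\[
\bar\phi^+\le(1+C\eta)(0.41\bar\phi+\delta+C\epsilon\bar\phi).
\]
Dividing \eqref{eq:E} by $a_j^+$ and taking the maximum, we get
\[
\phi^+\le(1+C\eta)(0.41\phi+\delta+C\epsilon\sqrt K\kappa\bar\phi).
\]
For small $\eta_0$ these imply the first two claims.

\emph{The error $\psi$.} The vectors $\bar w_k^+$ have disjoint supports, so $\|\sum_k\bar w_k^+\|\le C\sqrt K\bar\phi^+$. The hypothesis and the first claim give $K\kappa\bar\phi^+\le2$, and \eqref{eq:inflow} gives $\|f^+\|\le C$. Apply \eqref{eq:h} to $U^+$, whose coefficients $\nu_k'$ are bounded. With \eqref{eq:leak} we obtain
\[
|(h^+)^Tv_j^+|\le C\ell_j^++\big(C\sqrt K\bar\phi^++\|f^+\|\big)\|v_j^+\|\le C\epsilon\phi\,a_j .
\]
Together with \eqref{eq:inflow}, this gives $\psi^+\le C\epsilon(\phi+K\kappa\bar\phi)$, and the third claim follows.

\emph{The error $\nu$.} Put $\Sigma=\phi+\psi+\delta$ and let $j\in J_k$. We have $s_j\nu_k'=a_j(\nu_k+O(\Sigma))$. By \eqref{eq:h}, $\|g_{G_k}-\nu_kq_k\|\le C\Sigma$. Also $|g^Tv_j|\le|h^Tv_j|+\ell_j\le\Sigma a_j$. So $g^Tu_j=a_j(\nu_k+O(\Sigma))$, and Lemma~\ref{lem:in} gives $\hat a_j=a_j(1-\nu_k/2+O(\Sigma))$. Therefore
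\[
\sum_{j\in J_k}\hat a_j^2=(1+\nu_k)(1-\nu_k/2)^2+O(\Sigma)=1+O(\nu^2+\Sigma).
\]
Since $\|\hat x_j\|\le C\Sigma a_j$, it follows that $\theta^2=1+O(\nu^2+\Sigma)$. Hence $\nu^+\le C\nu^2+C\Sigma\le\nu/2+C\Sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $Q=q_kq_k^T$, and let $F^0$ be the map $F_k$ with $H_k=0$ and $\zeta=0$. By \eqref{eq:Hk}, $F_k-F^0$ is linear with norm at most $4\epsilon+\delta/2$. The map $F^0$ is a sum of a fixed number of matrix products in $P$, $P^T$ and $Q$, each of degree at most three in $P$. So its second derivative is bounded by an absolute constant on $\{\|P\|_F\le3\}$, whatever the size of $P$.

The segment from $u\bc^T$ to $P$ lies within $2\eta$ of $q_k\bc^T$. Along it, the derivative of $F_k$ is therefore within $C\eta$ of the derivative of $F^0$ at $q_k\bc^T$. At that point, with $\zeta=0$, the vector $g_k$ vanishes and its derivative in direction $\Delta$ is $(\Id+Q)\Delta\bc$. The derivative of $F^0$ in direction $\Delta$ is thus
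\[
Q\Delta-\tfrac14(\Id+Q)^2\Delta\bc\bc^T=Q\Delta(\Id-\bc\bc^T)-\tfrac14(\Id-Q)\Delta\bc\bc^T .
\]
The second term on the right has norm at most $\|\Delta\|_F/4$. Since $u^T\Delta(\Id-\bc\bc^T)=0$, the first has norm $\|(q_k-u)^T\Delta(\Id-\bc\bc^T)\|\le\eta\|\Delta\|_F$. Integrating along the segment proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:pd}}\label{app:pd}

For $U\in\cG$ with all $a_j>0$, put $z_j=w_j/a_j$. For such $U$ we have $s_j=a_j$, $f=0$, and
\[
\bar w_k=\sum_{j\in J_k}a_j^2z_j,\qquad h=\sum_k(\nu_kq_k+\bar w_k).
\]
The dual step is $\zeta\gets\zeta+h$. Decompose
\[
\zeta=\bar\gamma q+\sum_k\gamma_kq_k+\zeta^\perp,\qquad \sum_k\gamma_k=0,\qquad \zeta^\perp=(\Id-Z^*)\zeta,
\]
and define the Lyapunov function
\[
V=\max\Big\{\|\zeta^\perp\|_*,\ 2\max_j\|z_j\|_*,\ \max_k|\gamma_k|,\ \nu/2\Big\}.
\]

\paragraph{Step 1: the first round makes $V$ small.} Let $t\ge I$ during the first round, and let $M_t=\sqrt m\max_j\|z_j\|_\infty$ be computed from $U^t$. Proposition~\ref{prop:phase1} gives $\chi\|z_j\|\le Cc_0$ and $\nu\le Cc_0$. By Lemma~\ref{lem:in} and \eqref{eq:Hk}, for $j\in J_k$,
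\[
\hat u_j-a_j'q_k=\max(w_j',-a_j'q_k),\qquad |w_j'+\tfrac14a_j\bar w_k|\le Cc_0a_jq_k,
\]
and both $a_j'$ and $\hat a_j$ equal $(1+O(c_0))a_j$. Since $|\hat u_j-a_j'q_k|\le|w_j'|$, we get $M_{t+1}\le M_t/3+Cc_0$.

Nonnegativity of $U^t$ gives $\bar w_k\ge-(1+\nu_k)q_k$, so $w_j'\le(\frac14+Cc_0)a_jq_k$. The same display then gives $M_{t+1}\le2$, whatever the value of $M_t$. Consequently $M_t\le Cc_0$ at time $t=I+1+\lceil\log_3(1/c_0)\rceil$.

We also have $\|\zeta^\perp\|_*\le2\rho$ and $|\bar\gamma|,|\gamma_k|\le2\delta$. So at this time
\begin{equation}\label{eq:V0}
V+|\bar\gamma|\le Cc_0 .
\end{equation}
Take $C_0=2+\lceil\log_3(1/c_0)\rceil$, so that at least one primal step of the first round remains.

\paragraph{Step 2: one primal step.} Suppose that $U\in\cG$, all $a_j>0$, and $V+|\bar\gamma|\le\eta$, where $\eta\ge\epsilon$ is small. In Steps 2 and 3, error terms for vectors are measured in $\|\cdot\|_*$.

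The pair $(U,\zeta)$ is $C\eta$-regular and $\chi\|x_j\|\le a_j$. So $U^+\in\cG$ by Lemma~\ref{lem:out}. Put $g_k^\perp=\bar w_k+\zeta^\perp_{G_k}$, so that $g_{G_k}=(\bar\gamma+\gamma_k+\nu_k)q_k+g_k^\perp$. Column $j$ of $F_k(P_k)$ is $a_j$ times
\[
\Big[1-\tfrac12(\bar\gamma+\gamma_k+\nu_k)-\tfrac14z_j^Tg_k^\perp\Big]q_k+\Big(H_kz_j-\tfrac14g_k^\perp\Big).
\]
The second summand is orthogonal to $q_k$. By \eqref{eq:Hk} it equals $-\frac14g_k^\perp+O(\eta V)$, so its entries are $O(\eta/\sqrt m)$. The column is therefore positive on $G_k$, and the positive part leaves it unchanged. It follows that
\[
\hat a_j=a_j(1-\bar\gamma/2)\big(1-\tfrac12(\gamma_k+\nu_k)+O(\eta V)\big),\qquad \sum_{j\in J_k}\hat a_j^2=(1-\bar\gamma/2)^2\big(1-\gamma_k+O(\eta V)\big).
\]
Since $\sum_k\gamma_k=0$ and $\|\hat w_j\|\le CVa_j$, we have $\|\hat U\|_F^2=K(1-\bar\gamma/2)^2(1+O(\eta V))$. Hence
\begin{equation}\label{eq:lin}
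\nu_k^+=-\gamma_k+O(\eta V),\qquad z_j^+=-\tfrac14(\bar w_k+\zeta^\perp_{G_k})+O(\eta V)\quad(j\in J_k).
\end{equation}
The weights $(a_j^+)^2$ sum to $1+\nu_k^+$ over $J_k$, so the second formula also holds with $\bar w_k^+$ in place of $z_j^+$.

Now $\|\bar w_k\|_*\le(\frac12+C\eta)V$. So \eqref{eq:lin} gives $2\|z_j^+\|_*\le(\frac34+C\eta)V$ and $\nu^+/2\le(\frac12+C\eta)V$. Thus a primal step does not increase $V$, and the hypotheses of this step persist.

\paragraph{Step 3: one round.} Start from a state as in Step 2, and let $V$, $\bar w_k$ and $\zeta$ denote the starting values. Take $T\ge1$ primal steps and put $\vartheta=(-1/4)^T\in[-\frac14,\frac1{16}]$. Iterate \eqref{eq:lin} and sum the errors as a geometric series. The final values of $\bar w_k$, and of $z_j$ for $j\in J_k$, all equal
\[
\vartheta\,\bar w_k-\frac{1-\vartheta}5\,\zeta^\perp_{G_k}+O(\eta V),
\]
and the final value of $\nu_k$ is $-\gamma_k+O(\eta V)$. The constants do not depend on $T$. After the dual step,
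\[
\zeta^{\perp,\rm new}_{G_k}=\vartheta\,\bar w_k+\frac{4+\vartheta}5\,\zeta^\perp_{G_k}+O(\eta V),\qquad \bar\gamma^{\rm new}+\gamma_k^{\rm new}=\bar\gamma+O(\eta V).
\]
Averaging the second relation over $k$ shows that $\bar\gamma^{\rm new}-\bar\gamma$ and $\gamma_k^{\rm new}$ are both $O(\eta V)$. On the range of $\vartheta$,
\[
\frac{|\vartheta|}2+\frac{4+\vartheta}5\le\frac78,\qquad |\vartheta|+\frac{2(1-\vartheta)}5\le\frac34 .
\]
So, for small $\eta$,
\begin{equation}\label{eq:round}
V^{\rm new}\le(\tfrac78+C\eta)V\le0.9V,\qquad |\bar\gamma^{\rm new}-\bar\gamma|\le0.1V .
\end{equation}

\paragraph{Step 4: conclusion.} By \eqref{eq:round}, $V+|\bar\gamma|$ does not increase from round to round. Starting from \eqref{eq:V0}, Step 3 therefore applies with $\eta=Cc_0$ to the rest of the first round and to every later round. After round $N$ we have $V\le Cc_0\,0.9^N$. The values of $\bar\gamma$ converge to a limit $\bar\gamma_\infty=O(c_0)$, with error at most $Cc_0\,0.9^N$ after round $N$. Since $y-y^*=\beta\sqrt m\,\zeta$, the dual bound follows with $b=\beta\bar\gamma_\infty$.

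For $i,i'\in G_k$,
\[
(U_NU_N^T)_{ii'}=\sum_{j\in J_k}a_j^2(q_k+z_j)_i(q_k+z_j)_{i'}=\frac{1+O(V)}m .
\]
All other entries vanish, because $U_N\in\cG$. For small $c_0$ this is the primal bound. \qed

\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Sampling more seeds than clusters, so that every cluster is represented, is an idea of \citet{DaSc}. We show that here one primal step turns the seeds into a point of $\cB(\rho)$.

Let $\eta$ be a small constant, chosen after $c_0$ and $c_1$, and put $c_2=\eta^2$ and $C_2=6\eta^{-2}$. Then $p\le\eta^2\Theta^2$, so $\chi\le2$ and $I\le3$ by \eqref{eq:thr2}. Since $K\le\sqrt m$, we have $\rho\ge c_0/3$. Let $J_k=\{j:i_j\in G_k\}$.

Gaussian concentration gives $\mathbb P(\|\xi_i\|>\sqrt p+u)\le e^{-u^2/2}$. Use this with $u=\Theta$ for all points and with $u=\eta\Theta$ for the seeds, and apply the Chernoff bound to $|J_k|$. The seeds are distinct and
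\[
\max_i\|\xi_i\|\le2\Theta,\qquad \max_j\|\xi_{i_j}\|\le2\eta\Theta,\qquad \max_k\big||J_k|-r/K\big|\le\eta r/K,
\]
except with probability at most $r^2/n+n^{-3}+n^{-3\eta^2}+2Kn^{-2}$. Adding $n^{-c_1}$ for the event of Theorem~\ref{thm:primal}, the total is at most $n^{-c_2}$ for small $\eta$ and large $n$.

\emph{The multiplier.} For $i\in G_k$ and $l\ne k$, Lemma~\ref{lem:margin} gives
\[
\|X_i-\bar X_l\|^2-\|\xi_i\|^2=4\beta\sum_{i'\in G_l}B_{ii'}+2\lambda/m>0 .
\]
So $\|\xi_i\|$ is the distance from $X_i$ to the nearest sample mean. Every cluster contains a seed, and every seed is within $2\eta\Theta$ of the mean of its cluster. Hence $\min_j\|X_i-X_{i_j}\|$ is within $2\eta\Theta$ of $\|\xi_i\|$. It follows that $\|y^0-y^*\|_\infty\le C\eta\beta$, and so $\|\zeta\|_*\le C\eta$.

\emph{The first step.} The matrix $U^0(U^0)^T$ is diagonal with entries at most $K/r\le\eta$. So $|g+q|\le C\eta q$. Let $j\in J_k$. Before the positive part is taken, entry $(i,j)$ in \eqref{eq:step} is $m^{-1}\sqrt{K/r}$ times
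\begin{equation}\label{eq:seed}
mZ^*_{ii_j}+mH_{ii_j}-mB_{ii_j}+\tfrac12+O(\eta).
\end{equation}
Here $|mH_{ii_j}|\le(\|\xi_i\|\|\xi_{i_j}\|+p)/(2\beta)\le C\eta$. For $i\in G_l$ with $l\ne k$, Lemma~\ref{lem:margin} gives $\|d_{lk}\|\le2\Theta_{kl}$ and
\[
mB_{ii_j}=\sum_{i'\in G_k}B_{ii'}-\frac{d_{lk}^T\xi_{i_j}}{2\beta}\ge4\omega_{kl}-C\eta\sqrt{\omega_{kl}}\ge3 .
\]
So \eqref{eq:seed} equals $\frac32+O(\eta)$ for $i\in G_k$ and is negative otherwise. After normalization, column $j$ of $U^1$ equals $(1+O(\eta))\sqrt{K/r}\,q_k$ entrywise. With the bound on $|J_k|$ and \eqref{eq:equiv}, this gives $U^1\in\cB(C\eta)$.

Choose $\eta$ so that $C\eta\le c_0/3$. Then Theorem~\ref{thm:pd} applies to the pair $(U^1,y^0)$, since $T_1-1\ge I+C_0$. \qed

\section{Discussion}\label{app:disc}

Our results concern clusters of equal size, as does the main theorem of \citet{ZCYZ}. We do not cover the unequal sizes treated in their appendix. The proofs use the particular step size \eqref{eq:tuning}, which requires $\sigma^2$ to be known. They do not show that the method is as fast with a short step, or from the default multiplier $y^0=0$.

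For $K\le c\log n$, the limit $Z^*$ in Theorem~\ref{thm:pd} is the solution of the SDP with high probability \citep{JCY}. For larger $K$ we prove convergence to the true membership matrix and make no claim about the SDP.

Theorems~\ref{thm:primal} and~\ref{thm:pd} are local. Some initial information is probably necessary over their full range: low-degree lower bounds suggest that clustering near the threshold \eqref{eq:threshold} is computationally hard when $p\ge n$ and $K$ is a power of $n$ \citep{EGV}. Theorem~\ref{thm:random} covers low dimensions, where distance-based methods also succeed. Its content is that the NLR iteration itself needs no warm start there. Whether a random start suffices in intermediate dimensions remains open.

\end{document}
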